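# Approximating Adversarial Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial value function maximizes a signed combination of state values over the policies of a Markov decision process. These functions determine minimax linear representations and the largest difference that a policy can create between two states. We study how well they can be computed. With $A$ actions and horizon $H$, a semidefinite algorithm approximates the largest absolute value of the combination within a factor $3(4\sqrt A)^{H-1}$, for any number of states. Improving on a factor of order $A^{(H-1)/2}/\sqrt{H\log A}$ is NP-hard, so the exponent of $A$ is optimal. For discounted processes we give nearly matching bounds on the accuracy of efficient estimation. We also show that near-optimal representations cannot be found efficiently unless NP = RP.

## 1 Introduction

A nonnegative combination of state values in a Markov decision process (MDP) is easy to maximize, since one policy is optimal at every state. Several problems in representation learning require combinations with both signs. Bellemare et al. [2] showed that the worst approximation error of a linear representation, over all policies, is attained at a maximizer of some signed combination. They called these maximizers *adversarial value functions* and used them as auxiliary tasks. The same optimization decides whether two states have similar values under every policy, which is a standard criterion for state abstraction [12, 13].

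In practice, adversarial value functions are sought by policy gradient methods, with no guarantee on the result. Le Lan et al. [12] left the NP-hardness of the associated state metric as a question and, to our knowledge, no approximation algorithm is known. We therefore ask: *how well can adversarial value functions be computed in polynomial time?* The answer depends on the number of actions and on the horizon. Each decision costs a factor of order $\sqrt A$, regardless of the size of the state space.

The discounted case has a further difficulty. A stationary policy must act in the same way at every visit to a state, so its decisions cannot be optimized one step at a time. We handle this by comparing stationary policies with an unrolled system in which the decisions are separate.

**Main contributions:**

1. For horizon $H$, we give a polynomial-time algorithm with ratio $3(4\sqrt A)^{H-1}$ and prove that its exponent of $A$ is optimal. The lower bound holds for the difference of two state values, which settles the question in [12].
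2. For a fixed discount, we study when an optimum of at least $c$ can be distinguished from an optimum of at most $c^{\kappa}$. For small $c$ and $A\ge\ln(1/c)$, the problem changes from NP-hard to polynomial at $\kappa=\Theta(\ln A)$.
3. We show that the representation learning problem of [2] admits no efficient $2^{n^{1-\epsilon}}$-approximation on $n$ states unless NP = RP. This holds even if the algorithm may use any constant multiple of the allowed number of features.

### 1.1 Related Work

Dadashi et al. [6] described the set of value functions as a possibly nonconvex polytope. Bellemare et al. [2] characterized its extreme points through signed flows and formulated the minimax representation problem. Li et al. [13] introduced abstractions that preserve the values of all policies, and Le Lan et al. [12] studied their metric version. Weisz et al. [17] use the largest action gap over all policies in their analysis of linearly realizable MDPs.

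The closest hardness results come from verification. Gerlach et al. [9] prove NP-hardness for comparisons of reachability probabilities under memoryless deterministic policies. Kiefer and Tang [10] study when memoryless policies make two labelled MDPs equivalent or maximally different. These works concern decision problems rather than approximation ratios. Lusena et al. [14] prove inapproximability for planning under partial observability.

Our relaxation resembles the scaling bounds of robust control [7]. We round it with the algorithmic Grothendieck inequality of Alon and Naor [1], which builds on Krivine [11]. Our lower bounds start from a theorem of Chan [4], and convert correlation into satisfaction probability by biased rounding, as in [5]. The discounted analysis deforms analytic discs along their boundaries, a device from pluripotential theory [3].

## 2 Problem Setup and Notation

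An MDP has a set $S$ of $n$ states, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, rewards $r(s,a)$, transition rows $P_{sa}$ and a discount $\gamma\in(0,1]$. Each row is nonnegative with sum at most one, and missing mass ends the episode. All inputs are rational and given explicitly. Policies are stationary and may be randomized. The value of a policy $\pi$ solves $V^\pi=r^\pi+\gamma P^\pi V^\pi$.

We consider two models.

- An MDP has *horizon $H$* if its states form layers $S_0,\dots,S_H$, every transition leads to a later layer, and all actions at any state of $S_0$ coincide. Thus an episode contains at most $H$ decisions. Time-dependent policies in an episodic MDP are covered by using one copy of the state space per step.
- An MDP is *discounted* if $\gamma<1$. Its transitions are unrestricted.

**Performance measures.** Given $\delta\in\mathbb R^S$, an adversarial value function is a maximizer of $\langle\delta,V^\pi\rangle$. The signed maximum can be negative, so we state ratios for the larger of the maxima for $\delta$ and $-\delta$.

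**Definition 1 (Adversarial utility).** $U=\max_\pi|\langle\delta,V^\pi\rangle|$.

We call a discounted instance *normalized* if $|r(s,a)|\le1-\gamma$ and $\|\delta\|_1\le1$. In that case $U\le1$.

**Definition 2 (Representation loss [2]).** For a subspace $\Phi\subseteq\mathbb R^S$ with orthogonal projector $\Pi$, let
$$\mathcal L(\Phi)=\max_\pi\|(I-\Pi)V^\pi\|_2^2,\qquad \mathcal L_d^*=\min_{\dim\Phi\le d}\mathcal L(\Phi).$$

**Notation.** We write $e_t$ for a standard basis vector. The set $\bar S=\{o\}\cup S$ has one extra index $o$, which carries constant terms. The pairing $\langle w,x\rangle=\sum_tw_tx_t$ is bilinear, also for complex vectors. For an array $z\in\mathbb C^{S\times[A]}$, let $\|z\|=\max_s\sum_a|z_{sa}|$. A policy is identified with its array of action probabilities.

## 3 Approximability of Adversarial Value Functions

This section states the main results. All proofs are in the appendices.

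### 3.1 Properties of Value Functions

We describe a policy by its deviations from the policy that always takes action 1.

**Definition 3 (Deviation system).** A deviation system consists of vectors $u,b_{sa}\in\mathbb R^{\bar S}$ with $b_{s1}=0$. For an array $z$, let $Z(z)$ be the matrix whose row $o$ is zero and whose row $s$ is $\sum_az_{sa}b_{sa}$. Whenever the inverse exists, put
$$x(z)=(I-Z(z))^{-1}e_o,\qquad F(z)=\langle u,x(z)\rangle .$$
The system has *depth $H$* if $S$ is partitioned into $S_1,\dots,S_H$ so that, for $s\in S_h$, each $b_{sa}$ is supported on $\{o\}\cup S_{h+1}\cup\dots\cup S_H$. Its utility is $\max_\pi|F(\pi)|$.

**Lemma 1 (Change of coordinates).** In either model, one can compute in polynomial time a deviation system with $F(\pi)=\langle\delta,V^\pi\rangle$ for every policy. An MDP of horizon $H$ gives a system of depth $H$. A normalized instance gives $\|u\|_1,\|b_{sa}\|_1\le\Lambda$, where $\Lambda=2/(1-\gamma)$.

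In these coordinates, a policy can set $x_s$ to zero by taking action 1 at $s$. This freedom is what allows a relaxation to be rounded.

### 3.2 Finite Horizon

**Theorem 1 (Upper bound).** There is a randomized algorithm that, given an MDP of horizon $H\ge1$ and a vector $\delta$, finds with probability at least $2/3$ a deterministic policy satisfying
$$|\langle\delta,V^\pi\rangle|\ge\frac{U}{3(4\sqrt A)^{H-1}}.$$
Its running time is polynomial in the input length, including $A$ and $H$.

The algorithm also handles affine functions of $V^\pi$, by changing $u_o$. It therefore approximates the metric $\max_{\pi,a}|Q^\pi(s,a)-Q^\pi(t,a)|$ of [12] with the same ratio, where $Q^\pi(s,a)=r(s,a)+\gamma P_{sa}V^\pi$.

**Theorem 2 (Lower bound).** Fix $A,H\ge2$ with $B=A^{H-1}\ge4$, and fix $\epsilon>0$. There is a polynomial-time reduction from SAT to MDPs of horizon $H$ with $A$ actions, $\gamma=1$, values in $[-1,1]$, and $\delta=(e_{s_+}-e_{s_-})/2$ for two states $s_\pm\in S_0$, such that:

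- a satisfiable formula gives $\max_\pi\langle\delta,V^\pi\rangle\ge1-\epsilon$;
- an unsatisfiable formula gives $U\le4\sqrt{\ln(2B)/B}$.

Thus every ratio below $\frac14\sqrt{B/\ln(2B)}$ is NP-hard to achieve. For fixed $H$, the optimal exponent of $A$ is $(H-1)/2$. For fixed $A$ and growing $H$, the optimal loss per decision lies between $\sqrt A$ and $4\sqrt A$. Since the actions at $s_\pm$ coincide, the lower bound also applies to the metric of [12].

### 3.3 Discounted Processes

Discounting does not bound the number of decisions, and the gaps in Theorem 2 can be multiplied.

**Corollary 1.** Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1)$. Approximating $U$ within a factor $2^{n^{1-\epsilon}}$ is NP-hard, even with two actions.

The instances behind this corollary have very small utility. For a normalized instance, we can instead ask whether its utility is noticeable or negligible. This question has an answer that is independent of $n$.

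**Theorem 3 (Discounted estimation).** Fix $\gamma\in(0,1)$ and consider normalized instances.

(a) There is a constant $C_\gamma$ such that, for all $A\ge2$ and $c\in(0,1/4]$, a deterministic algorithm distinguishes
$$U\ge c\qquad\text{from}\qquad U\le c^{\,C_\gamma\ln(A\ln(1/c))}$$
in time polynomial in the input length and $\ln(1/c)$.

(b) For every $\epsilon\in(0,1/2)$ there is $c_0=c_0(\gamma,\epsilon)>0$ such that, for each fixed $A\ge2$ and $c\in(0,c_0]$, it is NP-hard to distinguish
$$U\ge c\qquad\text{from}\qquad U\le c^{\,1+(1/2-\epsilon)\ln A/\ln(1/\gamma)}.$$

When $A\ge\ln(1/c)$, the two exponents agree up to a factor depending only on $\gamma$.

### 3.4 Optimal Representations

Hardness of evaluating a representation would not by itself rule out finding a good one. The next result addresses the search problem.

**Theorem 4 (Representation learning).** Fix $\gamma\in(0,1)$, $\beta\ge1$ and $\epsilon\in(0,1)$. Suppose a deterministic polynomial-time algorithm, given a two-action discounted MDP and an integer $d$, returns a rational basis of a subspace $\Phi$ with
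$$\dim\Phi\le\beta d,\qquad \mathcal L(\Phi)\le2^{n^{1-\epsilon}}\mathcal L^*_d .$$
Then NP = RP.

## 4 A Semidefinite Algorithm for Adversarial Utilities

### 4.1 Layerwise Rounding

In a system of depth $H$, a deterministic policy satisfies $x_s=\langle b_{s,\pi(s)},x\rangle$. Squaring these equations and replacing $xx^\top$ by a matrix $X$ gives the relaxation
$$
\begin{aligned}
\mathrm{SDP}=\max\quad&u^\top Xu\\
\text{subject to}\quad&X\succeq0,\quad X_{oo}=1,\\
&X_{ss}\le\textstyle\sum_{a=2}^Ab_{sa}^\top Xb_{sa}&&(s\in S\setminus S_H),\\
&X_{ss}\le\max_a\,(b_{sa})_o^2&&(s\in S_H).
\end{aligned}\tag{1}
$$
We use the diagonal of a solution to weight the states. The algorithm then fixes one layer at a time, while keeping a weighted $\ell_1$ norm of the remaining objective large. Each layer requires one call to the following procedure.

**Fact 1 (Alon and Naor [1]).** For a rational matrix $M$, let $G(M)$ be the maximum of $\sum_{s,t}M_{st}\langle p_s,q_t\rangle$ over real unit vectors $p_s,q_t$. A randomized polynomial-time algorithm returns signs $\varepsilon_s,\sigma_t\in\{\pm1\}$ with $\mathbb E\sum_{s,t}M_{st}\varepsilon_s\sigma_t\ge0.56\,G(M)$.

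No choice of signs has value above $G(M)$. Hence each run reaches $G(M)/1.8$ with constant probability. We keep the best of $O(\log(2H))$ runs, which fails to reach it with probability at most $1/(3H)$.

**Algorithm 1.**

1. Solve (1). Set $m_t=\sqrt{X_{tt}}$ and $\|w\|_m=\sum_{t\in\bar S}m_t|w_t|$. Choose $a(s)\in\arg\max_ab_{sa}^\top Xb_{sa}$ and write $b_s=b_{s,a(s)}$. Initialize $w=u$.
2. For $h=1,\dots,H$:
   - If $h<H$, obtain signs $(\varepsilon_s)_{s\in S_h}$ by applying Fact 1 to $M_{st}=w_s(b_s)_tm_t$. If $h=H$, choose them so that $\varepsilon_sw_s(b_s)_o\ge0$.
   - Let $w'$ be $w$ with its coordinates in $S_h$ set to zero. For $E\subseteq S_h$, define $w^E=w'+\sum_{s\in E}w_sb_s$.
   - Let $E_\pm=\{s\in S_h:\varepsilon_s=\pm1\}$. Choose $E\in\{\emptyset,E_+,E_-\}$ maximizing $\|w^E\|_m$.
   - Set $\pi(s)=a(s)$ on $E$ and $\pi(s)=1$ on $S_h\setminus E$. Replace $w$ by $w^E$.
3. Output $\pi$.

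**Proposition 1.** Let a system of depth $H$ have utility $U$. With probability at least $2/3$, the output of Algorithm 1 satisfies
$$U\le\sqrt{\mathrm{SDP}}\le3(3.74\sqrt A)^{H-1}|F(\pi)|.$$
In particular, $\sqrt{\mathrm{SDP}}\le3(4\sqrt A)^{H-1}U$.

### 4.2 Unrolling a Discounted Process

Take the deviation system of a normalized instance. For $\ell\ge1$ and deterministic policies $\pi_1,\dots,\pi_\ell$, define
$$x^{(0)}=e_o,\qquad x^{(j)}=e_o+Z(\pi_j)x^{(j-1)},\qquad U_\ell=\max_{\pi_1,\dots,\pi_\ell}|\langle u,x^{(\ell)}\rangle|.$$
This is the utility of a system of depth $\ell$, in which copy $j$ of $S$ forms layer $\ell+1-j$. Program (1) therefore estimates $U_\ell$. Two lemmas relate $U_\ell$ to the stationary utility $U$.

**Lemma 2 (Unrolling retains large utility).** Let $\lambda=(1+\gamma)/(2\gamma)$. There is $\varrho\in(0,1)$, depending only on $\gamma$, such that
$$U\le2(2\lambda)^\ell U_\ell+2\lambda\varrho^\ell .$$

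**Lemma 3 (Unrolling retains small utility).** There is an absolute constant $\nu>0$ such that
$$U_\ell\le\Lambda\big(48\Lambda^3(\ell+1)^2\big)^{\ell+1}U^\nu .$$

Lemma 3 is the harder direction. Under a stationary policy, the same deviations taken in different orders can cancel, whereas the unrolled system controls them separately. The lemma bounds this cancellation independently of the numbers of states and actions.

## 5 Conclusion

Adversarial value functions are NP-hard to compute, and the optimal exponent of the number of actions in their approximation ratio is $(H-1)/2$. The same relaxation gives nearly optimal estimates at a fixed discount, while minimax representations remain hard to find even with extra features.

Some gaps remain. Theorems 1 and 2 differ by a factor $O(4^H\sqrt{H\log A})$. The algorithm in Theorem 3(a) estimates the utility without producing a policy. We also do not know whether its $\ln\ln(1/c)$ term is necessary, or how the best constant $C_\gamma$ depends on $\gamma$.

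## References

1. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.
2. M. G. Bellemare, W. Dabney, R. Dadashi, A. Ali Taïga, P. S. Castro, N. Le Roux, D. Schuurmans, T. Lattimore and C. Lyle. A geometric perspective on optimal representations for reinforcement learning. *NeurIPS*, 2019.
3. S. Bu and W. Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. *Transactions of the AMS*, 1992.
4. S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 2016.
5. M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 2009.
6. R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans and M. G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.
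7. J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D*, 1982.
8. J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.
9. L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour and S. Junges. Efficient probabilistic model checking for relational reachability. *CAV*, 2025.
10. S. Kiefer and Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020.
11. J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.
12. C. Le Lan, M. G. Bellemare and P. S. Castro. Metrics and continuity in reinforcement learning. *AAAI*, 2021.
13. L. Li, T. J. Walsh and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
14. C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
15. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
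16. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
17. G. Weisz, A. György and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

## A Proofs for the Finite-Horizon Algorithm

### A.1 Proof of Lemma 1

Let $P_1$ and $V^1$ be the transition matrix and value of the policy that always takes action 1. Let $R=(I-\gamma P_1)^{-1}$. Given $\pi$, put $x_o=1$ and
$$x_s=V^\pi(s)-r(s,1)-\gamma P_{s1}V^\pi .$$
Then $V^\pi=V^1+Rx_S$. Define
$$(b_{sa})_o=r(s,a)-r(s,1)+\gamma(P_{sa}-P_{s1})V^1,\qquad (b_{sa})_S=\gamma(P_{sa}-P_{s1})R,$$
and let $u_o=\langle\delta,V^1\rangle$ and $u_S=R^\top\delta$. The Bellman equation becomes $x=e_o+Z(\pi)x$, and $\langle\delta,V^\pi\rangle=\langle u,x\rangle$.

To check invertibility, suppose $y=Z(\pi)y$. Then $y_o=0$ and $Ry_S=\gamma P^\pi Ry_S$, so $y=0$.

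For horizon $H$, the row $(P_{sa}-P_{s1})R$ is supported on layers after that of $s$. States in $S_0$ have $b_{sa}=0$ and $x_s=0$, so their coordinates can be deleted.

For a normalized instance, $\|V^1\|_\infty\le1$ and each row of $R$ has $\ell_1$ norm at most $1/(1-\gamma)$. Thus $\|b_{sa}\|_1\le2+2\gamma/(1-\gamma)=\Lambda$ and $\|u\|_1\le1+1/(1-\gamma)\le\Lambda$. ∎

### A.2 Proof of Proposition 1

In a system of finite depth, $F$ is affine in the action distribution of each state. Some deterministic policy $\pi^*$ therefore attains $U$. The matrix $x(\pi^*)x(\pi^*)^\top$ is feasible for (1), so $U\le\sqrt{\mathrm{SDP}}$.

Write the optimal $X$ as the Gram matrix of vectors $\xi_t$, so that $\|\xi_t\|=m_t$. Then
$$\sqrt{\mathrm{SDP}}=\Big\|\sum_tu_t\xi_t\Big\|\le\|u\|_m.\tag{2}$$

Before iteration $h$, the vector $w$ is supported on $\{o\}\cup S_h\cup\dots\cup S_H$. Moreover, $\langle w,x(\pi)\rangle=F(\pi)$ for every policy extending the choices already made. The update preserves both properties, since it substitutes $x_s=\langle b_s,x\rangle$ on $E$ and $x_s=0$ on $S_h\setminus E$. At termination, therefore, $\|w\|_m=|w_o|=|F(\pi)|$.

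Fix $h<H$ and let $W=\sum_{s\in S_h}m_s|w_s|$. Put $y_s=\sum_t(b_s)_t\xi_t$. By feasibility and the choice of $a(s)$, we have $m_s\le\sqrt{A-1}\,\|y_s\|$. Take $p_s$ to be a unit vector in direction $w_sy_s$ and $q_t$ a unit vector in direction $\xi_t$, choosing arbitrarily when these vanish. This gives
$$G(M)\ge\sum_{s\in S_h}|w_s|\,\|y_s\|\ge\frac W{\sqrt{A-1}}.$$
If the rounding step succeeds, then
$$\|w^{E_+}-w^{E_-}\|_m=\sum_t\Big|\sum_s\varepsilon_sM_{st}\Big|\ge\frac W{1.8\sqrt{A-1}}.$$
For the selected set $E$, the left side is at most $2\|w^E\|_m$. Also $\|w'\|_m\le\|w^E\|_m$. Hence
$$\|w\|_m=\|w'\|_m+W\le\big(1+3.6\sqrt{A-1}\big)\|w^E\|_m\le3.74\sqrt A\,\|w^E\|_m,$$
where the last step is Cauchy–Schwarz.

For $h=H$, feasibility gives $m_s\le|(b_s)_o|$. The chosen signs then give $\|w^{E_+}-w^{E_-}\|_m\ge W$, so $\|w\|_m\le3\|w^E\|_m$.

All rounding steps succeed with probability at least $2/3$. Multiplying the $H$ inequalities and using (2) proves the claim. ∎

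### A.3 Proof of Theorem 1

For $H=1$, the objective is a sum of terms controlled by separate states, and can be maximized and minimized exactly. For $H\ge2$, combine Lemma 1 and Proposition 1. It remains to account for numerical precision.

Add a slack $\tau\in(0,1)$ to each diagonal inequality in (1). Backward induction over the layers bounds every feasible entry by $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. Within the affine space $X_{oo}=1$, the feasible set contains a ball of radius $\tau/4$ around $\operatorname{diag}(1,\tau/2,\dots,\tau/2)$. The ellipsoid method therefore finds a feasible point within $\tau$ of the optimum, in time polynomial in the input length and $\ln(1/\tau)$.

Use this point and compute square roots to accuracy $\tau$. The preceding proof then incurs a total additive error of $2^{\mathrm{poly}}\sqrt\tau$. Since a deterministic policy attains $U$, either $U=0$ or $U\ge2^{-\mathrm{poly}}$. For a suitable $\tau=2^{-\mathrm{poly}}$, replacing $3.74$ by $4$ absorbs the error. ∎

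## B Proofs of the Hardness Results

We use the following consequence of Chan's main theorem, obtained by taking the Hadamard code as the subgroup.

**Fact 2 (Chan [4]).** Fix $K\ge3$ with $K+1$ a power of two, and fix $\epsilon'>0$. There is a polynomial-time reduction from SAT to explicit distributions over constraints on $\pm1$ variables. Each constraint involves $K$ distinct variables and has $K+1$ satisfying assignments. If the formula is satisfiable, some assignment satisfies a random constraint with probability at least $1-\epsilon'$. Otherwise, every assignment does so with probability at most $(K+1)2^{-K}+\epsilon'$.

### B.1 Proof of Theorem 2

Let $K+1$ be the largest power of two not exceeding $B$. Then $K\ge3$ and $K\ge3B/8$. Apply Fact 2 with $\epsilon'=\min\{\epsilon/2,2^{-K}\}$. Write $Q_1,\dots,Q_K$ for the variables of a constraint $Q$.

*Construction.* Layer $H$ has a *literal state* $(j,\sigma)$ for each variable $j$ and sign $\sigma$. At such a state, action 1 earns $+1$, every other action earns $-1$, and the episode ends. All other rewards are zero.

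For each constraint $Q$ and sign $\sigma$, place a deterministic $A$-ary decision tree in layers $1,\dots,H-1$. Label its $B$ outgoing edges with satisfying assignments of $Q$, using each assignment at least once. An edge labelled $y\in\{\pm1\}^K$ leads to $(Q_i,\sigma y_i)$ for a uniformly random $i\in[K]$. Finally, the start state $s_\sigma$ draws $Q$ and moves to the root of tree $(Q,\sigma)$.

*The objective.* Fix a policy. Write the value of $(j,\sigma)$ as $g_j+\sigma v_j$, where $|v_j|\le1$. The terms $g_j$ contribute equally to both start states. Hence
$$\langle\delta,V^\pi\rangle=\frac12\sum_{\sigma=\pm1}\mathbb E_Q\,\mathbb E_{y\mid Q,\sigma}\Big[\frac1K\sum_iy_iv_{Q_i}\Big],\tag{3}$$
where $y$ is the label selected by the policy in tree $(Q,\sigma)$.

*Completeness.* Let $v$ be an assignment satisfying weight at least $1-\epsilon'$, and give $(j,\sigma)$ the value $\sigma v_j$. In both trees of each satisfied constraint, select $y=(v_{Q_i})_i$. Then (3) is at least $1-2\epsilon'\ge1-\epsilon$.

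*Soundness.* For a vector $v$ with entries in $[-1,1]$, let $c_Q(v)=\max_y\frac1K\sum_iy_iv_{Q_i}$, where $y$ ranges over the satisfying assignments of $Q$. Put $\rho=\sqrt{\ln(2B)/K}$. We claim that $\mathbb E_Qc_Q(v)\le2\rho$ when the formula is unsatisfiable.

This is immediate if $\rho>1/2$. Otherwise, assign the variables independently, with means $\rho v_j$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, constraint $Q$ is satisfied with probability
$$2^{-K}\sum_y\prod_i(1+\rho y_iv_{Q_i})\ge2^{-K}\exp\big(\rho Kc_Q(v)-\rho^2K\big).$$
By Fact 2, the average of this probability over $Q$ is at most $(K+2)2^{-K}\le2B\cdot2^{-K}$. Jensen's inequality gives
$$\rho K\,\mathbb E_Qc_Q(v)-\rho^2K\le\ln(2B)=\rho^2K,$$
which proves the claim. Applying it to $v$ and $-v$ in (3) yields $U\le2\rho\le4\sqrt{\ln(2B)/B}$. ∎

### B.2 Proof of Corollary 1

Take $A=2$, $H=13$ and completeness error $1/2$ in Theorem 2. The resulting utility is at least $1/2$ in the satisfiable case and at most $1/4$ otherwise. Denote its undiscounted objective by $F_0$.

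Connect $L$ copies in series and use discount $\gamma$. In every copy but the last, replace the terminal action with reward $\pm1$ by a zero-reward transition to the state $s_\pm$ of the next copy.

Let $D_j$ be half the difference between the two start values in copy $j$, and let $\pi_j$ be the policy on that copy. Every trajectory from a start state reaches a literal state after exactly $H$ steps. The mean of the next two start values therefore cancels, giving
$$D_j=\gamma^{H+1}F_0(\pi_j)D_{j+1}\quad(j<L),\qquad D_L=\gamma^HF_0(\pi_L).$$
With $\Gamma_L=\gamma^{(H+1)L-1}$, we obtain
$$\max_\pi|D_1|\ge\Gamma_L2^{-L}\ \text{ if satisfiable},\qquad \max_\pi|D_1|\le\Gamma_L4^{-L}\ \text{ otherwise}.\tag{4}$$
If one copy has $n_0$ states, then $n=Ln_0$. Choosing $L>n_0^{1/\epsilon}$ makes the gap $2^L$ exceed $2^{n^{1-\epsilon}}$. ∎

### B.3 Proof of Theorem 3(b)

Let $H$ be the largest integer with $(1-\gamma)\gamma^H\ge2c$. Apply Theorem 2 with completeness error $1/2$, multiply the rewards by $1-\gamma$, and use discount $\gamma$. The instance is normalized, and its utility is multiplied by $(1-\gamma)\gamma^H$.

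The satisfiable case gives $U\ge c$. The unsatisfiable case gives
$$U\le\frac{8c}\gamma\sqrt{\frac{\ln(2B)}B}=c\,B^{-1/2+o(1)}.$$
Here $o(1)$ refers to $c\to0$, and is uniform in $A$ because $B\ge2^{H-1}$. Substituting $B=A^{H-1}$ and $H-1=(1-o(1))\ln(1/c)/\ln(1/\gamma)$ proves the statement. ∎

### B.4 Proof of Theorem 4

By Valiant and Vazirani [16], it suffices to find in polynomial time the solution of a formula that has exactly one satisfying assignment. Fix a power of two $k\ge8\beta$. We first show how to discard half of a list of $k$ formulas, exactly one of which is satisfiable, while retaining that one.

Build the chain of $L$ copies from Appendix B.2 for each formula. Let $n_1$ bound the number of states in a chain, and put $N=k(n_1+1)$. For each chain, add a group of $N$ states with no incoming transitions. At each such state, the two actions have reward zero and lead to the two start states of that chain. Run the assumed algorithm on the union of these MDPs, with $d=2N$.

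Let $j^*$ be the satisfiable index. Consider the span of the indicators of all individual chain states, of the individual states in group $j^*$, and of each remaining group as a whole. Its dimension is at most $d$. By (4), under any policy the values in a remaining group lie within $\gamma\Gamma_L4^{-L}$ of a common number. Therefore
$$\mathcal L_d^*\le kN\gamma^2\Gamma_L^2\,16^{-L}.\tag{5}$$

Let $\Pi$ project onto the returned subspace $\Phi$, and let $T_j$ be the sum of $\Pi_{tt}$ over group $j$. Fix a policy with $|D_1|\ge\Gamma_L2^{-L}$ on chain $j^*$, and resample the actions in group $j^*$ independently and uniformly. The value vector becomes $\bar V+\gamma D_1\sum_t\varepsilon_te_t$, where $\bar V$ is fixed and the $\varepsilon_t$ are independent uniform signs on that group. Taking expectations gives
$$\mathcal L(\Phi)\ge\gamma^2\Gamma_L^2\,4^{-L}(N-T_{j^*}).\tag{6}$$

The number of states is at most $L$ times a polynomial in the formula size. We can thus choose a polynomially large $L$ with $4^L/(2k)>2^{n^{1-\epsilon}}$. The approximation guarantee, (5) and (6) then force $T_{j^*}>N/2$. On the other hand, $\sum_jT_j\le\beta d\le kN/4$. Hence $j^*$ is among the $k/2$ indices with largest $T_j$, and we retain those.

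To find the unique solution, start with all $k/2$ assignment prefixes of length $\log_2(k/2)$. Extend each by one bit in both ways, and impose each resulting prefix on the formula by unit clauses. Exactly one of these $k$ formulas is satisfiable, so we can discard half of them. Repeat until the prefixes are complete assignments, and test the survivors. ∎

## C Proofs for Discounted Processes

### C.1 Proof of Lemma 2

Let $\pi$ attain $U$. For $\tau\in\mathbb C$, let $P_\tau$ and $r_\tau$ combine the transitions and rewards of action 1 and of $\pi$ with coefficients $1-\tau$ and $\tau$. Define
$$f(\tau)=\langle\delta,(I-\gamma P_\tau)^{-1}r_\tau\rangle .$$
On the ellipse $\Omega=\{\tau:|\tau|+|1-\tau|<\lambda\}$, we have $\|\gamma P_\tau\|_\infty\le(1+\gamma)/2$ and $\|r_\tau\|_\infty\le\lambda(1-\gamma)$. Thus $f$ is holomorphic on $\Omega$, with $|f|\le2\lambda$ and $|f(1)|=U$.

By Lemma 1, $f(\tau)=F(\tau\pi)$ on $[0,1]$. Its Taylor polynomial of degree $\ell$ at zero is therefore
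$$T(\tau)=\sum_{j=0}^\ell\tau^j\langle u,Z(\pi)^je_o\rangle .$$
For $\tau\in[0,1]$, sample each action of each $\pi_j$ independently, from $\pi$ with probability $\tau$ and as action 1 otherwise. Then $T(\tau)=\mathbb E\langle u,x^{(\ell)}\rangle$, so $|T|\le U_\ell$ on $[0,1]$. Bernstein's lemma on polynomial growth [15] gives
$$|T|\le\big(\lambda+\sqrt{\lambda^2-1}\big)^\ell U_\ell\le(2\lambda)^\ell U_\ell\quad\text{on }\Omega .$$

Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(0)=0$, and put $\varrho=|\varphi(1)|$. The function $f-T$ vanishes to order at least $\ell+1$ at zero. By the Schwarz lemma,
$$|f(1)-T(1)|\le\varrho^\ell\big(2\lambda+(2\lambda)^\ell U_\ell\big).$$
Adding $|T(1)|\le U_\ell$ completes the proof. ∎

### C.2 Proof of Lemma 3

Throughout this proof, set
$$\theta=\frac1{16\Lambda},\qquad p=\ell+1,\qquad\eta=\frac\theta p,\qquad\alpha=1-\frac1p .$$
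The map $x(z)$ is holomorphic for $\|z\|<1/\Lambda$. If $\|z\|\le1/(2\Lambda)$, then $x_o=1$ and $|x_s|\le\|x\|_\infty/2$ for $s\in S$, so $\|x(z)\|_\infty=1$. We first pass from policies to complex arrays.

**Lemma 4.** Let $\widetilde U=\sup_{\|z\|\le\theta}|F(z)|$. There is an absolute constant $\nu_0>0$ with $\widetilde U\le\Lambda U^{\nu_0}$.

*Proof.* The two-constants theorem [15], applied to a slit disc, gives an absolute $\kappa>0$ with the following property. If a holomorphic function on $\{|t|<2\}$ is bounded in modulus by $1$, and by $\sigma\le1$ on $[0,2)$, then it is bounded by $\sigma^\kappa$ on $\{|t|\le1\}$.

Given $\|z\|\le\theta$, write $z=z^1-z^2+iz^3-iz^4$ with nonnegative arrays of norm at most $\theta$. The function $f(t)=F(\sum_jt_jz^j)/\Lambda$ is holomorphic and bounded by $1$ when all $|t_j|<2$.

For $t\in[0,2)^4$, the array $\sum_jt_jz^j$ becomes a policy when the missing mass is placed on action 1. This leaves $F$ unchanged, so $|f(t)|\le U$. Applying the property above to one variable at a time gives $|f(1,-1,i,-i)|\le U^{\kappa^4}$. ∎

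For $f$ holomorphic near the closed unit disc, let
$$\mathfrak m(f)=\exp\big(\mathbb E_{|\omega|=1}\ln|f(\omega)|\big)$$
be its Mahler measure, with $\mathfrak m(0)=0$. Expectations over circles are uniform.

We use the standard factorization $f=JO$ of a nonzero $f$ [8]. Here $J$ is a finite Blaschke product, so $|J|\le1$ on the disc and $|J|=1$ on the circle. The factor $O$ is holomorphic near the closed disc and has no zeros in its interior. By Jensen's formula, we can normalize $J$ so that $O(0)=\mathfrak m(f)$. In particular, $|f(0)|\le\mathfrak m(f)$. For $f=0$, take $J=1$ and $O=0$.

**Lemma 5.** If $|f|\le1$ on the disc, then $|f'(0)|\le2p\,\mathfrak m(f)^\alpha$.

*Proof.* Assume $f\ne0$ and put $\mathfrak m=\mathfrak m(f)$. By the maximum principle, $O=e^{-g}$ in the open disc with $\operatorname{Re}g\ge0$. Carathéodory's inequality gives $|g'(0)|\le2\operatorname{Re}g(0)=2\ln(1/\mathfrak m)$. Since $|J(0)|,|J'(0)|\le1$,
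$$|f'(0)|\le\mathfrak m\big(1+2\ln(1/\mathfrak m)\big)\le2p\,\mathfrak m^{1-1/p}.$$
The last step uses $e^y\ge1+y$ with $y=\ln(1/\mathfrak m)/p$. ∎

For $0\le j\le p$, let $\mathcal D_j$ be the set of array-valued maps $z(\omega)$ that are holomorphic near the closed unit disc, with $z(0)=0$ and $\|z(\omega)\|\le j\eta$ on that disc. For such a map, define
$$\mu_o(z)=1,\qquad\mu_t(z)=\max_a\mathfrak m\big(\langle b_{ta},x\circ z\rangle\big)\quad(t\in S).$$
These numbers are at most $\Lambda$. The next lemma simulates one separate decision by perturbing $z$.

**Lemma 6.** Let $0\le j\le\ell$, $z\in\mathcal D_j$ and $\varepsilon\in\{\pm1\}^S$. There are maps $z^\zeta\in\mathcal D_{j+1}$, indexed by $|\zeta|\le1$, such that every $w\in\mathbb R^{\bar S}$ with $\|w\|_1\le\Lambda$ satisfies
$$\Big|\sum_{t\in S}w_t\varepsilon_t\mu_t(z)\Big|\le\frac{2p\Lambda}\eta\Big(\mathbb E_{|\zeta|=1}\,\mathfrak m\big(\langle w,x\circ z^\zeta\rangle\big)\Big)^\alpha .$$

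*Proof.* Choose $a(t)$ attaining $\mu_t(z)$, and factor $\langle b_{t,a(t)},x\circ z\rangle=J_tO_t$, so that $O_t(0)=\mu_t(z)$. Let $J(\omega)=\omega\prod_tJ_t(\omega)$. Define $z^\zeta$ by adding
$$\zeta\,\eta\,\varepsilon_t\,J(\omega)/J_t(\omega)$$
to entry $(t,a(t))$ of $z(\omega)$, for every $t\in S$. Each quotient $J/J_t$ is a finite Blaschke product vanishing at zero. Thus $z^\zeta\in\mathcal D_{j+1}$.

Put $f(\omega,\zeta)=\langle w,x(z^\zeta(\omega))\rangle/\Lambda$, so that $|f|\le1$. Differentiating the resolvent gives
$$\partial_\zeta f(\omega,0)=\frac\eta\Lambda J(\omega)g(\omega),\qquad g(\omega)=\Big\langle w,\ \big(I-Z(z(\omega))\big)^{-1}\sum_{t\in S}\varepsilon_tO_t(\omega)e_t\Big\rangle .$$
The function $g$ is holomorphic near the closed disc. Since $z(0)=0$, we have $g(0)=\sum_{t\in S}w_t\varepsilon_t\mu_t(z)$. We may assume this is nonzero.

For $|\omega|=1$, Lemma 5 in the variable $\zeta$ gives
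$$\ln|g(\omega)|\le\ln\frac{2p\Lambda}\eta+\alpha\,\mathbb E_{|\zeta|=1}\ln|f(\omega,\zeta)|.$$
Average over $\omega$. The left side becomes $\ln\mathfrak m(g)\ge\ln|g(0)|$. On the right, the expectations can be exchanged because $\ln|f|\le0$. Hence
$$|g(0)|\le\frac{2p\Lambda}\eta\exp\big(\alpha\,\mathbb E_\zeta\ln\mathfrak m(f(\cdot,\zeta))\big).$$
Jensen's inequality and $\Lambda\ge1$ finish the proof. ∎

We now prove Lemma 3. Let $\pi_1,\dots,\pi_\ell$ attain $U_\ell$, and define
$$w^{(\ell)}=u,\qquad w^{(j-1)}=w^{(j)}_oe_o+\sum_{s\in S}w^{(j)}_sb_{s,\pi_j(s)}.$$
Then $\langle w^{(j)},x^{(j)}\rangle$ does not depend on $j$, so $U_\ell=|w^{(0)}_o|$. Also $\|w^{(j)}\|_1\le\Lambda^{\ell-j+1}$. Put
$$\Psi_j=\sup_{z\in\mathcal D_j}\sum_{t\in\bar S}|w^{(j)}_t|\,\mu_t(z),\qquad C=\frac{3p\Lambda^2}\eta=48\Lambda^3p^2 .$$
We have $U_\ell\le\Psi_0$, and we claim that
$$\Psi_{j-1}\le C\,\Psi_j^\alpha\quad(1\le j\le\ell),\qquad\Psi_\ell\le C\,\widetilde U^\alpha.\tag{7}$$

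Fix $1\le j\le\ell$. Evaluating the sum defining $\Psi_j$ at the zero map shows that $|w^{(j-1)}_o|\le\Psi_j$. Since $\Psi_j\le\Lambda^p$, this is at most $\Lambda\Psi_j^\alpha$.

For the other coordinates, take $z\in\mathcal D_{j-1}$ and choose $\varepsilon_t$ with $\varepsilon_tw_t^{(j-1)}\ge0$. Lemma 6 provides one family $z^\zeta$ that works for all the vectors $b_{s,\pi_j(s)}$. Together with Hölder's inequality, it gives
$$
\begin{aligned}
\sum_{t\in S}|w_t^{(j-1)}|\,\mu_t(z)
&\le\sum_{s\in S}|w_s^{(j)}|\,\Big|\sum_{t\in S}(b_{s,\pi_j(s)})_t\,\varepsilon_t\mu_t(z)\Big|\\
&\le\frac{2p\Lambda}\eta\sum_{s\in S}|w_s^{(j)}|\,\big(\mathbb E_\zeta\,\mu_s(z^\zeta)\big)^\alpha\\
&\le\frac{2p\Lambda}\eta\,\|w^{(j)}\|_1^{1/p}\,\Psi_j^\alpha
\ \le\ \frac{2p\Lambda^2}\eta\,\Psi_j^\alpha .
\end{aligned}
$$
Adding the two bounds proves the first inequality in (7).

For the second, note that $|u_o|=|F(0)|\le\widetilde U\le\Lambda\widetilde U^\alpha$. For $z\in\mathcal D_\ell$, apply Lemma 6 with $w=u$ and the signs of $u$. The perturbed arrays have norm at most $p\eta=\theta$, so
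$$\sum_{t\in S}|u_t|\,\mu_t(z)\le\frac{2p\Lambda}\eta\,\widetilde U^\alpha .$$
This proves (7).

Iterating (7) gives $U_\ell\le C^p\,\widetilde U^{\alpha^p}$. Since $1/4\le\alpha^p\le1$ and $\widetilde U\le\Lambda$, Lemma 4 yields
$$U_\ell\le C^p\Lambda\,(\widetilde U/\Lambda)^{1/4}\le\Lambda C^p\,U^{\nu_0/4}.\qquad∎$$

### C.3 Proof of Theorem 3(a)

Choose $\ell=O_\gamma(\ln(1/c))$ with $2\lambda\varrho^\ell\le c/2$, and put $c_1=c/(4(2\lambda)^\ell)$. Consider program (1) for the unrolled system of depth $\ell$.

If $U\ge c$, Lemma 2 gives $\sqrt{\mathrm{SDP}}\ge U_\ell\ge c_1$. In every case, Proposition 1 and Lemma 3 give
$$\sqrt{\mathrm{SDP}}\le3(4\sqrt A)^{\ell-1}\Lambda\big(48\Lambda^3(\ell+1)^2\big)^{\ell+1}U^\nu .$$
Both $\ln(2/c_1)$ and the logarithm of the coefficient of $U^\nu$ are
$$O_\gamma\big(\ln(1/c)\cdot\ln(A\ln(1/c))\big).$$
For a sufficiently large $C_\gamma$, the assumption $U\le c^{C_\gamma\ln(A\ln(1/c))}$ therefore implies $\sqrt{\mathrm{SDP}}\le c_1/2$.

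Solving (1) as in Appendix A.3, with a slack small enough that the total additive error is below $c_1/8$, separates the two cases in polynomial time. Only the value of the program is needed, so the algorithm is deterministic. ∎
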